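# Online Resource Allocation with Biased Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online allocation of several resources when the decision-maker can test the market in advance and the remaining agents arrive in adversarial order. Existing guarantees of near-optimality require the sampling probabilities to be known. We let every agent respond to the test with his own unknown probability, and assume only that the odds of responding lie in a known range whose endpoints differ by a factor $\Gamma$. We show that, for large capacities, the optimal competitive ratio over all networks is exactly
$$\frac{2}{1+\sqrt\Gamma}.$$
Static booking limits computed from one concave program attain this ratio, even when the expected rewards must be learned from the test. No adaptive or randomized algorithm does better, even with known rewards. With $d$ resources, the optimal ratio is $\Theta(1/\min\{\sqrt\Gamma,\ln(2d\Gamma)\})$. Finally, when rewards are observable, the order $1/\sqrt\Gamma$ is attainable with polylogarithmic capacities even if no two agents are alike.

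## 1 Introduction

A firm that rations scarce resources among sequentially arriving agents gains a great deal from seeing part of the market first. Golrezaei, Jaillet, and Zhou (2022) made this precise for one resource and two types of agents. In their model, a test period reaches each agent with a known probability $p$. This suffices to approach the clairvoyant optimum, although the rewards are unknown and the arrival order is adversarial. They asked whether samples also yield a constant competitive ratio in network revenue management. For uniform samples and observable rewards, Faw, Singla, and Wang (2026) show that a ratio close to one is possible.

These results depend on knowing how the sample was drawn. But people decide for themselves whether to answer an announcement or join a trial. Their response rates differ in ways that the firm does not observe, and a larger test does not remove the resulting bias. Golrezaei et al. (2022) show that asymptotic optimality fails when $p$ is entirely unknown, and they examine errors in $p$ numerically. This leaves a basic question: *how much is a sample worth when the agents select themselves into it?*

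To address this question, we let an adversary assign each agent a hidden response probability in a known interval $[p,\bar p]$. We measure the bias by the odds ratio
$$\Gamma=\frac{\bar p/(1-\bar p)}{p/(1-p)} .$$
The test thus determines the remaining demand of each type only up to a factor $\Gamma$. Planning for the lowest possible demand guarantees a $1/\Gamma$ fraction of the optimum in the limit of large capacities. We determine how much better one can do.

### 1.1 Our Contributions

**Optimal booking limit algorithm.** Algorithm 1 adds a logarithmic barrier to the usual deterministic linear program and uses the solution as booking limits. On every network, its competitive ratio is at least $\frac{2}{1+\sqrt\Gamma}(1-\tilde O(1/\sqrt{pm}))$, where $m$ is the capacity (Theorem 1). For example, if response probabilities lie between 10% and 20%, the limiting guarantee is $0.8$, while $1/\Gamma\approx0.44$. The algorithm learns the rewards from the test, and the order may be chosen after the sample is drawn. This answers the network question of Golrezaei et al. (2022) in their own model, and under selection bias as well.

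**Upper bound for all deterministic and randomized algorithms.** The constant cannot be improved for any $\Gamma$ (Theorem 2). Hence nesting, re-solving, randomization and online feedback add nothing in the worst case over networks. The proof uses networks built from hyperplanes over a finite field.

**The role of the number of resources.** We determine the optimal ratio up to a universal constant for every $d$ and $\Gamma$ (Theorem 3). Bias costs a factor of order $\log\Gamma$ on a single leg, but $\sqrt\Gamma$ on large networks.

**Markets without types.** Booking limits require many agents of each type. Algorithm 2 needs no types. With observable rewards, it attains the optimal order $1/\sqrt\Gamma$ once the capacity is polylogarithmic in the numbers of agents and resources (Theorem 4).

### 1.2 Other Related Works

**Online decision-making with samples.** Samples help in secretary problems (Correa et al. 2021), matching (Kaplan et al. 2022), load balancing (Argue et al. 2022) and resource allocation (Ghuge et al. 2025). The strongest allocation result is that of Faw et al. (2026): with a uniform $p$-sample and observable rewards, capacity $O(\log(d/\epsilon)/(p\epsilon^2))$ suffices for a ratio of $1-O(\epsilon)$. In that case their capacity requirement is better than ours. Our subject is the case $\Gamma>1$, which their results do not cover. Hebbar et al. (2026) study corruptions in the sample model, including for online covering. Bounded selection odds are a standard assumption in statistics (Tan 2006, Aronow and Lee 2013).

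**Revenue management with limited demand information.** Ball and Queyranne (2009) initiated the competitive analysis of booking policies. The closest works to ours are Lan et al. (2008), who derive optimal single-leg policies from lower and upper bounds on demand, and Perakis and Roels (2010), who optimize open-loop network controls under maximin and minimax regret criteria. We are not aware of an earlier tight competitive ratio for networks with interval demand. See Balseiro et al. (2022) and Golrezaei et al. (2023) for single-leg models with unreliable advice.

**Techniques.** Our concave program has the form of the probabilistic nonlinear program of revenue management (Talluri and van Ryzin 2004), with an objective designed for the worst case. The logarithmic guarantee in Theorem 3 uses the exponential prices of Awerbuch et al. (1993) and Buchbinder and Naor (2009). The analysis of Algorithm 2 uses multiplicative weights (Arora et al. 2012) and sample compression (Littlestone and Warmuth 1986).

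## 2 Model

There are $d$ resources, each with capacity $m$, and $k$ types of agents. A type $i$ agent consumes $a_{ji}\in[0,1]$ units of resource $j$. The matrix $A=(a_{ji})$ is known. Unequal capacities reduce to this case by rescaling its rows. Let
$$\Delta=\max\Big\{1,\ \max_j\sum_i a_{ji}\Big\}\le k .$$
Serving a type $i$ agent yields an independent Bernoulli reward with unknown mean $r_i\in[r_{\min},1]$, where $r_{\min}>0$ is known.

### 2.1 Test Period and Sample Information

An adversary chooses a *market*: a finite set of agents, their types, and a response probability $p_u\in[p,\bar p]$ for each agent $u$. Only the bounds $0<p\le\bar p<1$ are known. Agents respond independently, and $S$ is the set of those who do. As in Golrezaei et al. (2022), they are served from a separate test supply, reveal their realized rewards, and leave. Let $s_i$ be the number of type $i$ agents in $S$, and let $t_i$ be their total realized reward.

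We write
$$\underline w=\frac{1-\bar p}{\bar p},\qquad \bar w=\frac{1-p}{p},\qquad \Gamma=\frac{\bar w}{\underline w},\qquad \gamma=\sqrt\Gamma,\qquad c=\frac2{1+\gamma}.$$

### 2.2 Online Allocation Period

The agents outside $S$ arrive one at a time, in an order $I$ that may depend on the outcome of the test. Let $n_i$ be the number of arrivals of type $i$. The decision-maker sees each arrival's type and irrevocably accepts a fraction of him, subject to the capacities. She observes the realized rewards of accepted agents.

### 2.3 Performance Measure

Let $\mathrm{REW}$ be the sum over types of $r_i$ times the amount accepted. The clairvoyant benchmark is
$$\mathrm{OPT}=\max\{r\cdot x: Ax\le m\mathbf 1,\ 0\le x\le n\}.$$
Following Golrezaei et al. (2022), the competitive ratio is
$$\mathrm{CR}=\inf_{\text{markets}}\ \mathbb E_{\text{test}}\Big[\inf_I\frac{\mathbb E[\mathrm{REW}]}{\mathrm{OPT}}\Big],$$
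where $0/0=1$ and the inner expectation is over the randomness of the allocation period. Our positive results hold for all admissible rewards. Our impossibility results hold even if the rewards are known. The notation $o(1)$ refers to $m\to\infty$ with the network, $p$, $\bar p$ and $r_{\min}$ fixed. In impossibility results it is uniform over algorithms.

## 3 Impossibility Results

We first explain why some bound on the bias is necessary. A small group of eager agents and a large group of reluctant agents can produce the same sample.

**Lemma 1 (Uninformative Samples).** *Let $\lambda>0$, and designate any set of types as heavy. There is a random market with the following properties.*

1. *The law of the sample information does not depend on which types are heavy.*
2. *The demands $n_i$ are independent of each other and of the sample information. They are Poisson, with mean $\Gamma\lambda$ for heavy types and $\lambda$ for the others.*

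**Proposition 1 (Impossibility on a Single Leg).** *Let $\Gamma\ge2$. There is an instance with one resource on which every algorithm has $\mathrm{CR}\le4/\lfloor\log_2\Gamma\rfloor+o(1)$.*

The proofs are in Appendix A. Thus no constant ratio is possible under unrestricted bias. Section 5 shows that networks are exponentially more sensitive to bias than this.

## 4 Online Resource Allocation Algorithm with Biased Samples

Consider first the following *interval problem*. Rewards $v\ge0$, a common capacity $B$, and a vector $\ell\ge0$ are known. Divisible demand arrives in adversarial order, with totals satisfying $\ell\le n\le\Gamma\ell$. Algorithms must respect the capacities on every input, including inputs outside these bounds.

A booking limit $y_i$ accepts $\min\{y_i,n_i\}$ units of type $i$. Capacity booked beyond $\ell_i$ may be wasted, so we give it a diminishing value. For $\Gamma>1$, define
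$$\phi(z)=z+(1-c)\,\Gamma\ln(1-z/\Gamma)\quad\text{for }0\le z\le c\Gamma,$$
and $\phi(z)=\phi(c\Gamma)$ for $z>c\Gamma$. For $\Gamma=1$, let $\phi(z)=z$. In both cases $\phi$ is concave and continuously differentiable. We choose the booking limits by solving
$$\max\Big\{\sum_{i:\ell_i>0}v_i\ell_i\,\phi(y_i/\ell_i)\ :\ Ay\le B\mathbf 1,\ 0\le y\le\Gamma\ell\Big\}.\tag{1}$$

Algorithm 1 feeds this program with cautious estimates and adds a small reserve for each type.

---

**Algorithm 1: Booking Limits with Biased Samples**

Set $L=\ln(4km)$,
$$\epsilon=\sqrt{\frac{2\Delta(\Gamma+1/r_{\min})L}{pm}},\qquad \kappa=\frac{\epsilon m}{\Delta}.\tag{2}$$

1. For each type, let
$$\ell_i=\Big((1-\epsilon)\underline w s_i-\frac L{\epsilon p}\Big)^+,\qquad v_i=\frac{((1-\epsilon)t_i-L/\epsilon)^+}{s_i},$$
with $v_i=0$ if $s_i=0$.
2. Let $y$ solve (1) with $B=(1-\epsilon)m$.
3. Accept type $i$ agents until $y_i+\kappa$ units of that type have been accepted.

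---

### 4.1 Competitive Ratio of Algorithm 1

The analysis consists of two lemmas, proved in Appendix B. The first handles the bias.

**Lemma 2 (Booking Limits).** *Let $y$ solve (1). For all $n$ with $\ell\le n\le\Gamma\ell$, and all $x$ with $0\le x\le n$ and $Ax\le B\mathbf 1$,*
$$\sum_iv_i\min\{y_i,n_i\}\ge c\,v\cdot x .$$

To prove it, we establish the scalar inequality
$$\min\{y,\max\{1,x\}\}\ \ge\ cx+\phi'(y)(y-x)\qquad\text{for }x,y\in[0,\Gamma].\tag{3}$$
After weighting and summing over types, the last term is nonnegative by the optimality of $y$. The network enters only through the convexity of its feasible region, which is why the ratio does not depend on it.

The second lemma handles the noise in the sample.

**Lemma 3 (From Intervals to Samples).** *Suppose that $\epsilon\le1/5$ in (2). Every deterministic $\rho$-competitive algorithm for the interval problem, with $\rho\le1$, yields an algorithm with $\mathrm{CR}\ge\rho(1-5\epsilon)$. For the booking limits of Lemma 2, this algorithm is Algorithm 1.*

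The difficulty is that rare types are estimated poorly and may still account for most of the optimum. We show that each type is either served in full or compensated for its estimation error by its reserve. Together, the lemmas give our first main result.

**Theorem 1 (Competitive Ratio of Algorithm 1).** *On every network, if $\epsilon\le1/5$ in (2), Algorithm 1 satisfies*
$$\mathrm{CR}\ \ge\ \frac{2}{1+\sqrt\Gamma}\left(1-5\sqrt{\frac{2\Delta(\Gamma+1/r_{\min})\ln(4km)}{pm}}\right).$$

**Remark 1.** For two types, one resource, fixed rewards and $\Gamma=1$, the loss is $O(\sqrt{\log m/(pm)})$. When $p=o(1/\log m)$, this is below the loss of order $1/(p\sqrt m)$ that the 2022 version of Golrezaei et al. states to be unavoidable. Their argument takes the mean absolute deviation of a $\mathrm{Bin}(h,p)$ variable to be of order $\sqrt{h(1-p)/p}$, whereas it is at most $\sqrt{hp(1-p)}$. We do not use their bound.

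## 5 Upper Bound on the Competitive Ratio of All Deterministic and Randomized Algorithms

Algorithm 1 ignores everything that it learns during the allocation period. An adaptive algorithm could notice which types have high demand and move capacity toward them. We construct networks on which this is useless.

Fix a prime $Q$, a set $J\subseteq\mathbb F_Q$ of size $M\ge2$, and an integer $K\ge1$. The types are the pairs $(t,z)$, where $t\in[K]$ is a *phase* and $z\in\mathbb F_Q^K$. All rewards equal one. The resources are the vectors $\xi\in J^K$. Define the linear forms
$$f_t^\xi(z)=z_t-\sum_{t'<t}\xi_{t'}z_{t'} .$$
Type $(t,z)$ uses one unit of resource $\xi$ if $f^\xi_t(z)=\xi_t$, and none otherwise.

The adversary secretly draws a resource $\xi$ and makes type $(t,z)$ heavy when $f_t^\xi(z)\in J$. The heavy types of phase $t$ form $M$ parallel hyperplanes. Exactly one of these hyperplanes uses resource $\xi$, and the algorithm cannot tell which until the phase is over. Resource $\xi$ therefore limits its total acceptance of heavy types. The clairvoyant avoids the excess demand on this one hyperplane and accepts everything else. Nonparallel hyperplanes intersect evenly, so this overloads no other resource.

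**Lemma 4 (Hyperplane Networks).** *Let $q=M/Q$ and $g=1+(M-1)(\Gamma-1)/Q$. On the network above, which has $M^K$ resources, every algorithm satisfies*
$$\mathrm{CR}\le\frac{1-q}{g}+q+\frac{q\Gamma}{Kg}+o(1).$$

The proof is in Appendix C. Take $M=\lceil Q/(1+\gamma)\rceil$ and let $Q$ and $K$ grow. Then $q\to1/(1+\gamma)$ and $g\to\gamma$, so the bound tends to $2/(1+\gamma)$. This proves our second main result.

**Theorem 2 (Upper Bound for Any Algorithm).** *For every $0<p\le\bar p<1$ and $\eta>0$, there is a network with $0/1$ consumptions and known unit rewards on which, for all sufficiently large $m$, every deterministic or randomized algorithm has*
$$\mathrm{CR}\le\frac2{1+\sqrt\Gamma}+\eta .$$

The same proof applies when demands equal their means. Hence $2/(1+\sqrt\Gamma)$ is also the exact competitive ratio of the interval problem over all networks.

## 6 Extensions and Discussions

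### 6.1 The Number of Resources

Adaptivity does help when the network is small relative to the bias. The next theorem, proved in Appendix D, locates the transition.

**Theorem 3 (Optimal Ratio with $d$ Resources).** *Let $\rho=1/\min\{\sqrt\Gamma,\ln(2d\Gamma)\}$. There is a universal constant $C$ such that:*

1. *On every network with $d$ resources, some algorithm has $\mathrm{CR}\ge\rho/C-o(1)$.*
2. *On some instance with at most $d$ resources, every algorithm has $\mathrm{CR}\le C\rho+o(1)$.*

### 6.2 Beyond a Fixed Set of Types

Suppose now that each agent $u$ has his own reward $r_u>0$ and consumption vector $a_u\in[0,1]^d$. Both are observed when he responds or arrives. All that is known about the market is an upper bound $N\ge2$ on its size.

No type need occur twice, so booking limits are unavailable. Algorithm 2 instead gives a quota to each *sampled* agent. It accepts an arrival if, at the current prices, he costs no more than the quota given up in exchange.

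---

**Algorithm 2: Exchanging Sampled Agents for Arrivals**

Set $L=10\ln(Nd)$, $b=\lceil4L/p\rceil$ and $\omega=\sqrt{\underline w\bar w}$. Round all rewards down to powers of two. Agents with the same rounded reward form a *class*. Always reject an agent who does not fit.

1. Let $\tau$ be the $\lceil3\gamma b/\omega\rceil$-th largest reward in the sample, or $0$ if the sample is too small. Accept the first $\lfloor7\Gamma b\rfloor$ arrivals with $r_u>\tau$ and the first $b$ with $r_u=\tau$. Reject all other arrivals outside $U_\tau=\{u:\tau/N\le r_u\le\tau\}$.
2. Compute quotas $(\mu_u)_{u\in S\cap U_\tau}$ that maximize $\sum r_u\mu_u$ subject to $\sum\mu_ua_u\le\frac m{16}\mathbf 1$ and $0\le\mu_u\le\omega$.
3. Process the remaining arrivals of each class in $U_\tau$ separately, in rounds, starting from prices $\pi=\mathbf 1\in\mathbb R^d$.

   (a) If fewer than $b$ units of the class's quota remain, halt and reject its later arrivals. Otherwise, start a round. Remove the $b$ units of remaining quota with the highest cost $\pi\cdot a_u$, and let $\theta$ be the lowest cost removed.

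   (b) Accept arrivals with $\pi\cdot a_u\le\theta$ and reject the others, until $b$ have been accepted.

   (c) Draw one of these $b$ agents, $u$, uniformly. Draw a sampled agent $u'$ in proportion to the quota he lost in this round. Multiply each $\pi_j$ by $(1+a_{ju}/2)(1-a_{ju'}/2)$, and return to (a).

---

**Theorem 4 (Arbitrary Agents).** *There is a universal constant $C$ such that Algorithm 2 has $\mathrm{CR}\ge1/(C\sqrt\Gamma)$ whenever $m\ge C\,\Gamma\ln^3(Nd)/p$.*

The proof is in Appendix E. Its main idea is that the set of agents whom the algorithm would ever refuse is described by three agents per round. The sample is therefore informative about this set, even though the set depends on the sample and on the order.

The order $1/\sqrt\Gamma$ is optimal here too. Indeed, the markets behind Theorem 2 have $O(m)$ agents with probability $1-o(1)$, so they meet the capacity condition for large $m$.

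### 6.3 Choosing the Inventory after the Test

Golrezaei et al. (2022) also ask how the sample should inform inventory decisions. Suppose that resources are bought at known prices, from a fixed budget, after the test. Run Algorithm 1 with money as the only resource. Its booking limits are fixed before the first arrival, so the inventory $A(y+\kappa\mathbf 1)$ can be bought in advance. Theorem 1 then holds against a clairvoyant who chooses the inventory after seeing the demand.

## 7 Concluding Remarks and Future Directions

A self-selected sample with odds ratio $\Gamma$ secures a $2/(1+\sqrt\Gamma)$ fraction of the optimum on every network with large capacities, and no algorithm can guarantee more. Two questions remain open. The first is whether this exact constant is attainable for arbitrary agents with polylogarithmic capacities; Theorem 4 gives only its order. The second is the exact ratio for a fixed number of resources.

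# Appendices

## A Proof of Statements in Section 3

### A.1 Proof of Lemma 1

Give each heavy type a Poisson number of agents with mean $\Gamma\lambda/(1-p)$ and response probability $p$. Give each other type a Poisson number with mean $\lambda/(1-\bar p)$ and response probability $\bar p$. Do this independently across types.

By Poisson splitting, $s_i$ and $n_i$ are independent Poisson variables, and $n_i$ has the stated mean. The mean of $s_i$ is $\Gamma\lambda/\bar w=\lambda/\underline w$ in both cases. Given $s_i$, the realized rewards do not depend on whether the type is heavy. ∎

We apply the lemma as follows. Let $\lambda$ be a fixed multiple of $m$, draw the heavy set at random, and fix an order of the types. Suppose that each heavy set admits a feasible allocation of value $V>0$ that is bounded by the mean demands.

By Chebyshev's inequality, with probability $1-o(1)$ every demand is at least $1-m^{-1/3}$ times its mean. In that case $\mathrm{OPT}\ge(1-m^{-1/3})V$. Since $\mathrm{REW}\le\mathrm{OPT}$ always, and an infimum is at most an average,
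$$\mathrm{CR}\le(1+o(1))\,\mathbb E[\mathrm{REW}/V]+o(1).\tag{4}$$

### A.2 Proof of Proposition 1

Let $K=\lfloor\log_2\Gamma\rfloor$. Take $K$ types with unit consumption and rewards $r_i=2^{i-K}$, arriving in increasing order of $i$. Let $\lambda=m/\Gamma$. Draw $t$ uniformly from $[K]$ and make types $1,\dots,t$ heavy. We may take $V=r_tm$.

Let $Y_i$ be the expected amount of type $i$ accepted when $t=K$, so that $\sum_iY_i\le m$. The expected amount is the same for every $t\ge i$, because the observations through type $i$ have the same law. The types that are not heavy contribute at most $2m/\Gamma$ in expectation. Hence
$$\mathbb E[\mathrm{REW}/V]\le\frac1K\sum_{t=1}^K\Big(\sum_{i\le t}2^{i-t}\frac{Y_i}m+2^{1-t}\Big)\le\frac4K .$$
Now apply (4). ∎

## B Proof of Statements in Section 4

### B.1 Proof of Lemma 2

We first prove (3). It is an equality when $\Gamma=1$, so let $\Gamma>1$. If $y\ge c\Gamma$, then $\phi'(y)=0$, and $cx$ is at most both $y$ and $x$.

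Suppose that $y<c\Gamma$. Then
$$\phi'(y)=\frac{c\Gamma-y}{\Gamma-y}\in[0,c].$$
The right side of (3) is an affine function $h(x)$ with slope $c-\phi'(y)\in[0,1]$. Since $h(\Gamma)=y$, we have $h(x)\le y$ on $[0,\Gamma]$. Moreover, using $c(\Gamma-1)=2(\gamma-1)$,
$$1-h(1)=\frac{(1-c)(\Gamma-y)-(c\Gamma-y)(y-1)}{\Gamma-y}=\frac{(y-\gamma)^2}{\Gamma-y}\ge0 .$$
The bounds on the slope now give $h(x)\le\max\{1,x\}$. This proves (3).

Types with $\ell_i=0$ have $x_i=y_i=0$ and can be dropped. For the others, apply (3) to $x_i/\ell_i$ and $y_i/\ell_i$, and multiply by $v_i\ell_i$. Since $n_i\ge\max\{\ell_i,x_i\}$, summing gives
$$\sum_iv_i\min\{y_i,n_i\}\ge c\,v\cdot x+\sum_iv_i\,\phi'(y_i/\ell_i)(y_i-x_i).$$
The vector $x$ is feasible for (1), so the last sum is nonnegative by first-order optimality. ∎

### B.2 Concentration of the Sample

Let $w_u=(1-p_u)/p_u\in[\underline w,\bar w]$. For a set $U$ of agents, write
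$$W(U)=\sum_{u\in U\cap S}w_u,\qquad n(U)=|U\setminus S| .$$
These quantities are used only in the analysis.

**Lemma 5 (Weighted Samples).** *Fix a set $U$, a type $i$, $\epsilon\in(0,1]$ and $L>0$. Each of the following four inequalities fails with probability at most $e^{-L}$:*
$$(1-\epsilon)W(U)\le n(U)+\frac L{\epsilon p},\qquad(1-\epsilon)n(U)\le W(U)+\frac L{\epsilon p},$$
$$(1-\epsilon)t_i\le r_is_i+\frac L\epsilon,\qquad(1-\epsilon)r_is_i\le t_i+\frac L\epsilon .$$

*Proof.* In either of the first two inequalities, move the random terms to the left, and let $X_u$ be agent $u$'s contribution. Then $\mathbb EX_u=-\epsilon(1-p_u)$, $\epsilon pX_u\le1$, and
$$\mathbb EX_u^2\le p_uw_u^2+(1-p_u)\le(1-p_u)/p .$$
Since $e^z\le1+z+z^2$ for $z\le1$, we get $\mathbb Ee^{\epsilon pX_u}\le1$. Independence and Markov's inequality give the claim.

For the last two inequalities, condition on $s_i$. Each sampled agent contributes a variable $X\le1$ with $\mathbb EX=-\epsilon r_i$ and $\mathbb EX^2\le r_i$. Thus $\mathbb Ee^{\epsilon X}\le1$, and the same argument applies. ∎

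### B.3 Proof of Lemma 3

Compute $\ell$ and $v$ as in Algorithm 1, and run the interval algorithm with capacity $(1-\epsilon)m$. Pass it the first $\Gamma\ell_i$ units of each type $i$. Serve any demand that it rejects or does not receive from a reserve of $\kappa$ units per type, while the reserve lasts. This is always feasible because $\Delta\kappa=\epsilon m$.

If the interval algorithm accepts $z_i\le\min\{n_i,\Gamma\ell_i\}$ units of type $i$, the total accepted is $\alpha_i=\min\{n_i,z_i+\kappa\}$. For booking limits, this equals $\min\{n_i,y_i+\kappa\}$, as in Algorithm 1.

*Step 1: the estimates.* Let $\kappa_0=L/(\epsilon p)$, so that $\kappa=2\kappa_0(\Gamma+1/r_{\min})$. Apply Lemma 5 to every type, with $U$ the set of its agents. All the inequalities hold with probability at least $1-4ke^{-L}=1-1/m$. Assume that they do, and fix any order. Since $\underline ws_i\le W(U)\le\Gamma\underline ws_i$,
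$$\ell_i\le n_i,\qquad(1-2\epsilon)n_i\le\Gamma\ell_i+2\Gamma\kappa_0,\tag{5}$$
$$v_i\le r_i,\qquad v_is_i\ge(1-2\epsilon)r_is_i-2L/\epsilon.\tag{6}$$

*Step 2: a comparison allocation.* Let $x^*$ attain $\mathrm{OPT}$. Define $x_i'=(1-2\epsilon)x_i^*$ and $x_i=\min\{x'_i,\Gamma\ell_i\}$. By (5), the interval algorithm receives a valid input, and $x$ is feasible for that input. Therefore
$$v\cdot z\ge\rho\,v\cdot x.\tag{7}$$
We have $x_i\le\Gamma\ell_i\le s_i/p$, and (5) gives $x_i\ge x_i'-2\Gamma\kappa_0$. Together with (6), these imply
$$v_ix_i\ge(1-2\epsilon)r_ix_i-2\kappa_0\ge(1-4\epsilon)r_ix_i^*-r_i\kappa.\tag{8}$$

*Step 3: compensating each type.* We claim that
$$r_i\alpha_i-v_iz_i\ \ge\ \big((1-4\epsilon)r_ix_i^*-v_ix_i\big)^+.\tag{9}$$
The left side is nonnegative. If $\alpha_i=z_i+\kappa$, it is at least $r_i\kappa$, and (8) proves the claim.

Otherwise $\alpha_i=n_i$. We have $n_i-z_i\ge(n_i-\Gamma\ell_i)^+\ge x_i'-x_i$, so
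$$r_in_i-v_iz_i=(r_i-v_i)n_i+v_i(n_i-z_i)\ge r_ix_i'-v_ix_i .$$
This again proves (9).

Since $\rho\le1$, summing (9) gives
$$\mathrm{REW}-v\cdot z\ge\rho\big((1-4\epsilon)\mathrm{OPT}-v\cdot x\big).$$
By (7), $\mathrm{REW}\ge\rho(1-4\epsilon)\mathrm{OPT}$. Finally, $1/m\le\epsilon^2\le\epsilon$, so $\mathrm{CR}\ge\rho(1-5\epsilon)$. ∎

## C Proof of Lemma 4

Let $H=Q^K$ be the number of types in each phase, and define $\lambda$ by
$$m=\frac{\lambda H}{Q}(Kg+\Gamma).$$
Draw $\xi$ uniformly from $J^K$. Make $(t,z)$ heavy when $f_t^\xi(z)\in J$, and use the market of Lemma 1. Types arrive phase by phase, in a fixed order within each phase. Call $(t,z)$ a *decoy* if $f_t^\xi(z)=\xi_t$. The decoys are heavy, and they are exactly the types that use resource $\xi$.

*Part 1: the clairvoyant.* Accept $\Gamma\lambda$ units of every heavy type that is not a decoy, and $\lambda$ units of every other type. This allocation is bounded by the mean demands. Each linear form takes every value equally often, so the allocation has value $V=\lambda KHg$.

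Fix any resource $\xi'$. In phase $t$, it is used by the $H/Q$ types with $f_t^{\xi'}(z)=\xi'_t$. There are three cases.

- If $\xi'$ and $\xi$ agree in their first $t$ coordinates, all these types are decoys. Their load is $\lambda H/Q\le g\lambda H/Q$.
- If they first differ in coordinate $t$, the load is at most $\Gamma\lambda H/Q$. This occurs in at most one phase.
- If they differ before coordinate $t$, the forms $f_t^\xi$ and $f_t^{\xi'}$ are distinct, and both have coefficient one on $z_t$. They are therefore linearly independent. So a fraction exactly $(M-1)/Q$ of these types are heavy non-decoys, and the load is $g\lambda H/Q$.

The total load is at most $m$, so the allocation is feasible.

*Part 2: the algorithm.* The law of all observations through phase $t$ depends on $\xi$ only through $\xi_1,\dots,\xi_{t-1}$. These coordinates also determine the form $f_t^\xi$. Conditional on them and on the amounts accepted in phase $t$, the coordinate $\xi_t$ is still uniform on $J$.

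The expected amount of decoys accepted in phase $t$ is thus a $1/M$ fraction of the expected amount of heavy types accepted in that phase. The total amount of decoys accepted is at most $m$, because they all use resource $\xi$. Hence heavy types contribute at most $Mm$ in expectation.

The other types have total expected demand $(1-q)\lambda KH$. It follows that
$$\frac{\mathbb E[\mathrm{REW}]}V\le\frac{(1-q)\lambda KH+Mm}{\lambda KHg}=\frac{1-q}g+q+\frac{q\Gamma}{Kg}.$$
Inequality (4) completes the proof. ∎

## D Proof of Theorem 3

*Part 1: the algorithms.* Theorem 1 gives a limiting ratio $c\ge1/\sqrt\Gamma$. By Lemma 3, it remains to give a $1/(2+2\beta)$-competitive algorithm for the interval problem, where $\beta=\ln(1+2d\Gamma)$.

Let $V$ be the optimal value for demand $\ell$. The optimum $V^*$ for the actual demand lies in $[V,\Gamma V]$, and we may assume that $V>0$. When resource $j$ has load $b_j$, give it the price
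$$\pi_j=\frac V{2dB}\,e^{\beta b_j/B}.$$
Accept each arrival continuously while $v_i>\sum_ja_{ji}\pi_j$. Stop altogether if a resource fills. Integrating the prices shows that the reward $Z$ satisfies, at the final prices,
$$\beta Z\ge B\sum_j\Big(\pi_j-\frac V{2dB}\Big).$$

If a resource fills, this gives $\beta Z\ge\Gamma V\ge V^*$. Otherwise, every unit of rejected demand has reward at most its cost at the final prices. Then
$$V^*\le Z+B\sum_j\pi_j\le(1+\beta)Z+V^*/2 .$$
In both cases $Z\ge V^*/(2+2\beta)$.

*Part 2: the upper bound.* Suppose that $d\ge\max\{2,\Gamma\}$. Apply Lemma 4 with $M=2$, $K=\lfloor\log_2d\rfloor$, and a prime $Q\in(\gamma,2\gamma]$, which exists by Bertrand's postulate. Then $g\ge\Gamma/Q\ge\gamma/2$, so
$$\mathrm{CR}\le\frac4\gamma+\frac2K+o(1)=O(\rho)+o(1).$$
If instead $\Gamma\ge\max\{2,d\}$, Proposition 1 gives the claim. In the remaining case, $d=1$ and $\Gamma<2$, the bound $\mathrm{CR}\le1$ suffices. ∎

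## E Proof of Theorem 4

We use the following form of the Chernoff bound. Let $Z_1,Z_2,\dots$ be a finite adapted sequence in $[0,D]$, with conditional means $\bar Z_t$. Then each of
$$\sum_t Z_t\le2\sum_t\bar Z_t+DL,\qquad\sum_t\bar Z_t\le2\sum_t Z_t+2DL\tag{10}$$
fails with probability at most $e^{-L}$. Indeed, $\exp(\sum(Z_t-2\bar Z_t)/D)$ and $\exp(\sum(\bar Z_t/2-Z_t)/D)$ are supermartingales.

All rewards below are rounded, which changes $\mathrm{OPT}$ by at most a factor of two. We analyze the run in which capacities are not enforced, and write $Z$ for its reward. Part 2 shows that this run is feasible with high probability, in which case it coincides with Algorithm 2. We count the failure probabilities at the end.

By Lemma 5 with $\epsilon=1/2$, for a fixed set $U$ and an integer $T\ge1$, each of
$$W(U)\le2n(U)+Tb,\qquad n(U)\le2W(U)+Tb\tag{11}$$
fails with probability at most $e^{-TL}$. Note also that $\omega/\gamma\le w_u\le\gamma\omega$.

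*Part 1: the highest rewards.* Assume (11) with $T=1$ for all sets of the form $\{r_u>\tau'\}$ or $\{r_u\ge\tau'\}$. There are at most $N+1$ such sets.

Fewer than $3\gamma b/\omega$ sampled agents have reward above $\tau$. Their total weight is at most $3\Gamma b$, so at most $7\Gamma b$ arrivals have reward above $\tau$. All of these are accepted.

If $\tau=0$, every arrival is accepted and we are done. Otherwise $W(\{r_u\ge\tau\})\ge3b$, so at least $b$ arrivals have reward at least $\tau$. Step 1 of the algorithm then ensures that
$$Z\ge b\tau.\tag{12}$$

*Part 2: feasibility.* Fix the sample, the order, a class and a resource $j$. In each completed round $t$, the agents drawn in Step 3(c) satisfy $\pi\cdot a_{u_t}\le\theta\le\pi\cdot a_{u'_t}$. Hence the sum of the prices never increases, and $\pi_j\le d$ throughout.

For $a\in[0,1]$, we have $\ln(1+a/2)\ge a\ln\frac32$ and $\ln(1-a/2)\ge-a\ln2$. Therefore
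$$\sum_ta_{ju_t}\le2\sum_ta_{ju'_t}+3\ln d .$$
Just before the draws, the conditional mean of $a_{ju_t}$ is the load accepted in round $t$, divided by $b$. That of $a_{ju'_t}$ is the load of the quota removed in round $t$, divided by $b$. Apply (10) to both sequences, and allow $b$ for an unfinished round. The load that Step 3 accepts from this class is then at most
$$8\sum_{u\text{ in the class}}\mu_ua_{ju}+8bL .$$
There are at most $1+\log_2N$ classes in $U_\tau$. Including Step 1, every resource has load at most
$$m/2+8bL(1+\log_2N)+8\Gamma b .$$
This is at most $m$ under the hypothesis of the theorem.

*Part 3: the refused set.* Fix a class $G$ in $U_\tau$, and let $\alpha_G$ be the number of its arrivals that are accepted. If Step 3 halts for this class, let $R_G=G$. Otherwise, let $R_G$ consist of the agents of $G$ whose cost exceeds the threshold $\theta$ in at least one round. Every arrival in $G\setminus R_G$ is accepted. We claim that
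$$\sum_{u\in R_G\cap S}\mu_u\le\alpha_G+b,\qquad W(G\setminus R_G)\le3\alpha_G+b.\tag{13}$$

If Step 3 halts, every round was completed and fewer than $b$ units of quota remain. Both inequalities follow.

Otherwise, let $T\ge1$ be the number of rounds started, so that $Tb\le\alpha_G+b$. A sampled agent whose cost exceeds a round's threshold has no quota left after the removal in that round. The total quota removed is $Tb$, which proves the first inequality.

The set $G\setminus R_G$ is determined by the $2(T-1)$ agents drawn in Step 3(c) and by $T$ agents whose costs equal the thresholds. For a fixed market, it therefore belongs to a deterministic family of at most $N^{3T}$ sets, which covers all classes, samples, orders and draws. Assume the first inequality of (11) for every $T$ and every set in the corresponding family. Then
$$W(G\setminus R_G)\le2n(G\setminus R_G)+Tb\le3\alpha_G+b,$$
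which completes the proof of (13).

Let $R$ be the union of the sets $R_G$ intersected with $S$, and let $R'=(S\cap U_\tau)\setminus R$. The rewards of the classes sum to at most $2\tau$. Weighting (13) by these rewards and using (12), we obtain
$$\sum_{u\in R}r_u\mu_u\le3Z,\qquad\sum_{u\in R'}r_uw_u\le5Z.\tag{14}$$

*Part 4: transferring the benchmark to the sample.* For each of the at most $N$ possible positive values of $\tau$, consider the deterministic program
$$V_\tau=\max\Big\{\sum_{u\in U_\tau}(1-p_u)r_ux_u:\ \sum_{u\in U_\tau}(1-p_u)x_ua_u\le m\mathbf 1,\ 0\le x\le1\Big\}.$$
Fix an optimal solution $\bar x$ and optimal dual prices $\nu\ge0$, so that
$$V_\tau=m\sum_j\nu_j+\sum_{u\in U_\tau}(1-p_u)(r_u-\nu\cdot a_u)^+ .$$
Let $\mathrm{OPT}_\tau$ be the optimum over the arrivals in $U_\tau$. By weak duality,
$$\mathrm{OPT}_\tau\le m\sum_j\nu_j+\sum_{u\in U_\tau\setminus S}(r_u-\nu\cdot a_u)^+ .$$
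Set $\zeta_u=w_u\bar x_u$ for $u\in S\cap U_\tau$, and $\zeta_u=0$ otherwise. For $u\in U_\tau$, we have $\mathbb E\zeta_u=(1-p_u)\bar x_u$ and $\zeta_u\le1/p$. By (10), we may assume, for all values of $\tau$ simultaneously, that
$$\mathrm{OPT}_\tau\le2V_\tau+b\tau,\qquad V_\tau\le2\,r\cdot\zeta+b\tau,\qquad\sum_u\zeta_ua_u\le3m\mathbf 1.\tag{15}$$

*Part 5: an exchange argument.* Consider the quotas equal to $\zeta_u/(48\gamma)$ on $R$ and to $(1-1/\gamma)\mu_u$ on $R'$. Each is at most $\omega$. By (15), their load on any resource is at most
$$\frac m{16\gamma}+\Big(1-\frac1\gamma\Big)\frac m{16}=\frac m{16}.$$
They are thus feasible in Step 2. The optimality of $\mu$, the bound $\mu_u\le\gamma w_u$, and (14) give
$$\frac1{48\gamma}\sum_{u\in R}r_u\zeta_u\le\sum_{u\in R}r_u\mu_u+\frac1\gamma\sum_{u\in R'}r_u\mu_u\le8Z .$$
Since $\zeta_u\le w_u$ on $R'$, we conclude that $r\cdot\zeta\le389\gamma Z$.

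The arrivals with reward above $\tau$ are worth at most $Z$. Those with reward below $\tau/N$ are worth at most $\tau\le Z$ in total. Hence (12) and (15) yield
$$\mathrm{OPT}\le2Z+\mathrm{OPT}_\tau\le5Z+4\,r\cdot\zeta\le1561\,\gamma Z .$$

It remains to count the failures. The events assumed in Parts 1, 3 and 4 depend only on the sample. They fail with total probability at most
$$\big(2(N+1)+2N^3+N(d+2)\big)e^{-L}\le\tfrac14 .$$
For every sample and every order, the events in Part 2 fail with probability at most $2d(1+\log_2N)e^{-L}\le\frac14$. Undoing the rounding, we obtain
$$\mathrm{CR}\ge\Big(\frac34\Big)^2\frac1{2\cdot1561\,\gamma},$$
which proves the theorem. ∎
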